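# Revisiting the Compression of Differentially Private Mechanisms: The Factor Two and Its Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private mechanism can be compressed by selecting its output from a public random list and sending only the index. The best general method, the Poisson private representation, reproduces the output distribution exactly with nearly the minimum number of bits. However, its privacy bound against the receiver is more than twice the original parameter. Is this factor two necessary?

We first show that it is, for both central and metric privacy, if the message length must be bounded in terms of the mechanism's capacity. For every $\varepsilon>0$ and $c<2$, there are $\varepsilon$-DP mechanisms on $n$-bit datasets, with capacity tending to zero, for which every exact $c\varepsilon$-DP protocol sends $\Omega(\log n)$ bits.

We then show that about $\log n$ extra bits suffice to reach any fixed factor $c>1$. For metric privacy and $c<2$, the leading constant is optimal. If an additive privacy failure $\beta$ is allowed, about $\log\log(1/\beta)$ extra bits suffice on any input space. This order is also optimal, whereas the previous bound grew at least like $1/\beta$.

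## I. Introduction

Differential privacy (DP) [1] and its metric generalization [2, 3] are the usual guarantees for learning from sensitive data. In federated learning and other distributed applications, the output of a private mechanism must also be transmitted. Most of that output is noise, so sending it in full is wasteful.

One could apply ordinary channel simulation [4, 5]. The two parties share a random list of candidate outputs, and the sender transmits the index of one of them. This costs little more than the capacity of the mechanism. But the receiver now sees the list and the index, and these can reveal much more than the selected output.

Liu, Chen, Özgür and Li [6] addressed this with the *Poisson private representation* (PPR). For any $\alpha>1$, it simulates an $\varepsilon$-DP mechanism exactly, at nearly the capacity, and the receiver's view is $2\alpha\varepsilon$-DP. Later work built on PPR inherits this factor [7, 8].

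**Motivations.** The factor is expensive. To meet a given privacy target, a Laplace mechanism must more than double its noise, which more than quadruples its squared error. To our knowledge, neither a general exact protocol with a smaller factor nor a lower bound excluding one was known. We therefore ask: *must compression double the privacy parameter, and if not, how many bits does it cost to avoid this?*

**This work.** The answer depends on whether the message length may grow with the size of the input. We have three contributions.

**1) Tightness of the factor two (Section III-B).** No protocol whose length is bounded in terms of capacity achieves a factor below two. This holds for ordinary $\varepsilon$-DP, even if the protocol is designed for the particular mechanism.

**2) The cost of smaller factors (Section IV).** For metric privacy on $n$-bit inputs, any fixed factor $c<2$ can require $(1-o(1))\log n$ extra bits. A second cost, of order $\min\{n,1/(c-1)\}$, appears as $c$ approaches one.

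**3) Improved protocols (Sections V and VI).** We match both costs with an exact protocol that applies to every mechanism with finitely many inputs. It extends to Laplace noise in any norm with real inputs, and to approximate DP on arbitrary input spaces.

All results concern communication. We make no claim about running time.

## II. Background

### A. Differential Privacy

A mechanism is a family of distributions $(P_x)_{x\in\mathcal X}$ on an output space $\mathcal Z$. It has *$n$-bit inputs* if $|\mathcal X|\le 2^n$, where $n\ge1$ is an integer. We write $\log$ for the base-two logarithm.

**Definition 1** (DP [1]). Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(S)\le e^\varepsilon P'(S)+\delta$ for every event $S$, and likewise with $P,P'$ exchanged. A mechanism is $(\varepsilon,\delta)$-DP if $P_x,P_{x'}$ are $(\varepsilon,\delta)$-close whenever the datasets $x,x'$ are adjacent, meaning that they differ by replacing one record. We omit $\delta$ when it is zero.

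**Definition 2** (Metric privacy [2]). Let $d$ be a metric on $\mathcal X$, possibly taking the value $\infty$. A mechanism is *private for $d$* if $P_x,P_{x'}$ are $(d(x,x'),0)$-close whenever $d(x,x')<\infty$.

Taking $d$ to be $\varepsilon$ times the Hamming distance gives $\varepsilon$-DP. Every finite mechanism with full support is private for its *intrinsic metric* $d(x,x')=\max_z|\ln(P_x(z)/P_{x'}(z))|$.

### B. Private Compression

**Problem formulation.** A *protocol* has public randomness $W$, independent of the input. Given $x$ and $W=w$, the sender uses private randomness to draw a message $M$ from a distribution $\pi_{x,w}$. Messages belong to a binary prefix code, which may depend on $w$. The receiver outputs a function $Z$ of the *view* $(W,M)$. Any randomness of the receiver is included in $W$.

- The protocol is *exact* if $Z\sim P_x$ for every $x$.
- Its *length* is $\sup_x\mathbb E_x|M|$.
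- It has *factor $c$* if the view is private for the metric $c\,d$.

For finite $\mathcal X$, factor $c$ means that for almost every $w$,
$$
\pi_{x,w}(\mu)\le e^{c\,d(x,x')}\pi_{x',w}(\mu) \tag{1}
$$
for all messages $\mu$ and all inputs at finite distance.

The *capacity* of a finite mechanism is $C=\max I(X;Z)=\min_Q\max_xD(P_x\|Q)$, measured in bits [9]. Every exact protocol has length at least $C$, since $\mathbb E|M|\ge H(M\mid W)\ge I(X;Z)$. Throughout, $Q$ is a reference distribution with $P_x\ll Q$, and $r_x=dP_x/dQ$.

**Related work on private compression.** Feldman and Talwar [10] compress local randomizers to the seed of a pseudorandom generator. They avoid the factor two when the generator nearly preserves the normalizing constant of every input. Shah et al. [11] obtain factor two for general local randomizers and factor one for certain structured ones. Both works reproduce the output distribution only approximately. Shahmiri, Ling and Li [12] simulate scalar Laplace noise exactly with any factor above one. The closest work to ours is PPR [6], which is both exact and general.

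**Related work on private selection.** A factor two also appears in the exponential mechanism [13], and Liu and Talwar [14] show that it is essentially necessary for black-box selection among private candidates. That lower bound does not apply here. A compression protocol knows the mechanism, chooses its own list, and needs to be correct only on average over that list.

**Focus of this paper.** We study the trade-off between length and factor for central and metric privacy. Our protocols also apply to local DP, but our lower bounds use other metrics and make no claim about it.

## III. Current Compression Protocol

### A. Current Algorithm

In PPR, the public randomness is a sequence $Z_1,Z_2,\ldots$ drawn independently from $Q$. Let $T_1<T_2<\cdots$ be a unit-rate Poisson process. The sender chooses $K=k$ with probability
$$
\frac{(r_x(Z_k)/T_k)^\alpha}{\sum_i(r_x(Z_i)/T_i)^\alpha},
$$
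and the receiver outputs $Z_K$.

**Theorem 1** ([6]). *For every $\alpha>1$, PPR is exact, has factor $2\alpha$, and satisfies*
$$
\mathbb E_x\log K\le D(P_x\|Q)+\frac{\log 3.56}{\min\{(\alpha-1)/2,\,1\}}.
$$

The numerator and the denominator of the selection probability each contribute $\alpha$ to the factor. Encoding $K$ gives length $C+O_c(\log(C+2))$ for every $c>2$, however large the input is.

### B. Our Tightness Result

We show that no such bound exists for $c<2$.

**Example 1** (Construction for central DP). Fix $\varepsilon>0$ and a large integer $b$. Put $N=2^b$ and $m=N^2$. A dataset is a matrix $X\in\mathbb Z_m^{N\times N}$ whose rows are the records of $N$ users, so it has $n=2bN^2$ bits. Define
$$
s_j(X)=\sum_{l\ne j}X_{lj},\qquad
u_X(z)=\max_j\big(\mathbf 1\{X_{jj}=z\}+\mathbf 1\{s_j(X)=z\}\big).
$$
Each column thus holds two votes: one cast by user $j$, and one secret-shared among the other users. With $\gamma=2e^{2\varepsilon}/N$, the mechanism outputs $z\in\mathbb Z_m$ with probability proportional to $e^{(\varepsilon-\gamma)u_X(z)}$.

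**Theorem 2** (Factor two is necessary, proof in Appendix B.1). *Fix $\varepsilon>0$ and $1\le c<2$, and let $b\to\infty$. The mechanism in Example 1 is $\varepsilon$-DP and has capacity $o(1)$. Every exact protocol whose view is $(c\varepsilon,\beta)$-DP, with $0\le\beta\le 8^{-n}$, satisfies*
$$
\mathbb E|M|\ge\left(\frac{e^{2\varepsilon}-e^{c\varepsilon}}{2e^{2c\varepsilon}}-o(1)\right)\log n
$$
*on a uniformly random dataset.*

The proof is a packing argument in the sense of [15], with the center chosen after the public randomness is fixed. Short messages can name only $N$ outputs. We build one dataset that, for each of these outputs, has a neighbor giving it two votes. Secret sharing hides the other $N-1$ outputs from that neighbor, which lets us apply exactness to it.

## IV. Quantitative Investigation

We now examine more precisely how many bits a factor below two requires.

### A. Factors Below Two

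**Example 2** (Randomized response with erasures). Fix $1\le c<2$, an integer $b\ge1$, and $h$ with $\rho:=e^{-(1-c/2)h}\le1/6$. Put $q=\lceil e^{(1+c/2)h}\rceil$ and $m=2^b\lceil2e^h\rceil$. An input is a string $x\in([q]\cup\{*\})^m$ with at most $2^b$ stars. The mechanism outputs $(i,j)\in[m]\times[q]$ with probability proportional to
$$
e^{2h}\ \text{ if }x_i=j,\qquad e^h\ \text{ if }x_i=*,\qquad 1\ \text{ otherwise}.
$$
We use the intrinsic metric. The input length satisfies $\log n\le b+O(h)$.

**Theorem 3** (Sharp constant, proof in Appendix B.2). *This mechanism has capacity at most $1+3h$. Suppose a protocol has factor $c$, and its output is within total variation $\tau$ of $P_x$ for every $x$. Then, on a uniformly random input without stars,*
$$
\mathbb E|M|\ge(1-\tau-6\rho)\,b.
$$

For exact protocols and slowly growing $h$, the bound is $(1-o(1))\log n$. Allowing a constant simulation error $\tau<1$ changes only the constant.

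### B. Factors Near One

**Example 3** (One preferred output). Fix an integer $b\ge2$ and put $m=b2^b$. One input, $x_0$, produces the uniform distribution on $[m]$. The other inputs are pairs $(z,s)$ with $z\in[m]$ and $s\in\{2,4,\ldots,2^b\}$. Input $(z,s)$ gives probability $s/m$ to $z$ and spreads the rest uniformly over the other outputs. We use the intrinsic metric.

**Theorem 4** (Proof in Appendix B.3). *This mechanism has $1+b^22^b$ inputs and capacity at most one. Every exact protocol with factor $c\in[1,2]$ satisfies*
$$
\mathbb E_{x_0}|M|\ge\Big(\int_1^{2^b}s^{-c}\,ds-1\Big)\log e.
$$

The integral equals $b\ln2$ at $c=1$. For $c>1$, it tends to $1/(c-1)$ as $b\to\infty$.

### C. Larger Capacities

These costs add to the capacity. To *pad* a mechanism by $k$ bits, append a string $y\in\{0,1\}^k$ to its input and copy $y$ to the output. Inputs with different $y$ are at infinite distance. The capacity and the input length each increase by $k$.

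**Lemma 1** (Proof in Appendix B.4). *Consider a finite mechanism with finite distances. Suppose that, under some input distribution, every exact protocol with factor $c$ has expected length at least $\ell$. Then every such protocol for the padded mechanism has length at least $k+\ell-1$.*

## V. Improved Theoretical Results

The probability of selecting a candidate is the product of its own likelihood and a term describing its competitors. This factorization is used for private selection by Papernot and Steinke [16], and by Xiang et al. [17], who bound the second term through the base algorithm's trade-off function. We design the list so that the second term hardly depends on the input.

### A. Preliminaries: Lifting and Balancing

We first give the mechanism a bounded density. Fix $\alpha\in(1,2]$. Let $\nu$ be the product of $Q$ and Lebesgue measure on $\mathcal Y=\mathcal Z\times(0,\infty)$, and define
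$$
g_x(z,t)=\Big(1-\frac1\alpha\Big)\min\Big\{1,\Big(\frac{r_x(z)}t\Big)^\alpha\Big\}.
$$
Then $g_x\le1$. Wherever $r_x(z)>0$, we also have
$$
\frac{g_x(z,t)}{g_{x'}(z,t)}\le\max\Big\{1,\frac{r_x(z)}{r_{x'}(z)}\Big\}^\alpha. \tag{2}
$$

**Lemma 2** (Lifting, proof in Appendix B.5). *The function $g_x$ is a probability density with respect to $\nu$. If $(Z,T)$ has this density, then $Z\sim P_x$ and*
$$
\mathbb E\log\max\{1,T\}\le D(P_x\|Q)+\frac{\log e}{\alpha-1}+1.
$$

A *list of rate $\lambda$* is a sequence of independent points $Y_k=(Z_k,T_k)$, $k\ge1$. Here $Z_k\sim Q$, and $T_k$ is independently uniform on $((k-1)/\lambda,\,k/\lambda]$.

We want lists that integrate many functions accurately. As in Newman's theorem [18] and in [10], most sufficiently dense lists do. Discarding the other lists would bias the output, so we correct the bias with inverse-probability weights [19].

**Lemma 3** (Balancing, proof in Appendix B.6). *Let $\mathcal F$ be a nonempty finite family of functions $f:\mathcal Y\to[-1,1]$ with $\int|f|\,d\nu\le2$. Let $0<\zeta\le\theta\le1/4$, and draw a list of rate*
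$$
\lambda=20\,\theta^{-2}\ln(4|\mathcal F|/\zeta).
$$
*There are an event $G$ of probability at least $1-\zeta$ and weights $a_k\ge0$, all determined by the list, such that:*

1. *$\mathbb E\sum_ka_kf(Y_k)=\int f\,d\nu$ for every measurable $f\ge0$.*
2. *Outside $G$, all weights vanish.*
3. *On $G$, we have $1\le\lambda a_k\le1/(1-\theta)$ for all $k$, and $\big|\sum_ka_kf(Y_k)-\int f\,d\nu\big|\le4\theta$ for all $f\in\mathcal F$.*

### B. Our Contribution: Improved Protocols

**Algorithm 1** (Selection from balanced lists).

1. The public randomness consists of independent lists $(Y_{j,k})_{k\ge1}$ of rates $\lambda_j$, for $j=1,2,\ldots$.
2. The sender gives list $j$ the weights $a_{j,k}$ of Lemma 3, for a family $\mathcal F$ specified in each result below. These weights will satisfy
$$S_j(x):=\sum_ka_{j,k}\,g_x(Y_{j,k})\le2.$$
3. The sender visits the lists in order. At list $j$, it selects point $k$ with probability $a_{j,k}g_x(Y_{j,k})/4$. With the remaining probability, it moves to the next list.
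4. The sender transmits the selected pair $(J,K)$, and the receiver outputs $Z_{J,K}$.

Given the lists, the probability of message $(j,k)$ is
$$
\pi_x(j,k)=\tfrac14\,a_{j,k}\,g_x(Y_{j,k})\prod_{i<j}\big(1-S_i(x)/4\big). \tag{3}
$$
To state lengths, write $\langle\Lambda\rangle=\Lambda+2\log(1+\Lambda)+O(1)$, where the constant is absolute.

**Proposition 1** (Proof in Appendix B.7). *Algorithm 1 is exact. If $\lambda_0\ge1$ and $1\le\lambda_j\le32^j\lambda_0$ for all $j$, then*
$$
\mathbb E_x|M|\le\Big\langle D(P_x\|Q)+\log\lambda_0+\frac{\log e}{\alpha-1}\Big\rangle.
$$

Balancing all inputs simultaneously gives pure privacy.

**Theorem 5** (General form, proof in Appendix B.8). *Consider a mechanism with $n$-bit inputs that is private for an arbitrary metric. For every $c\in(1,2]$, it has an exact protocol with factor $c$ and*
$$
\mathbb E_x|M|\le\Big\langle D(P_x\|Q)+\log n+\frac{\log e}{c-1}+6\log\frac1{c-1}\Big\rangle .
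$$

For Laplace noise, concavity lets us treat real inputs without rounding them.

**Corollary 1** (Laplace noise in any norm, proof in Appendix B.9). *Let $\|\cdot\|$ be a norm on $\mathbb R^p$, and let $\mathcal X$ be its ball of radius $R$. Let $P_x$ have density proportional to $e^{-\varepsilon\|z-x\|}$, put $d(x,x')=\varepsilon\|x-x'\|$, and let $Q$ have a positive density. For every $c\in(1,2]$, there is an exact protocol with factor $c$ and*
$$
\mathbb E_x|M|\le\Big\langle D(P_x\|Q)+\log p+\log\log(2+\varepsilon R)+\frac{\log e}{c-1}+10\log\frac1{c-1}\Big\rangle .
$$

If a small privacy failure is allowed, the sender needs to balance only its own input.

**Theorem 6** (Approximate privacy, proof in Appendix B.10). *Consider any mechanism with $P_x\ll Q$, on any input space. For $\alpha\in(1,2]$ and $\xi,\beta\in(0,1]$, there is an exact protocol with*
$$
\mathbb E_x|M|\le\Big\langle D(P_x\|Q)+\log\log\frac2\beta+\frac{\log e}{\alpha-1}+3\log\frac1\xi\Big\rangle
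$$
*and the following property. For all $x,x'$ and all $\varepsilon,\delta\ge0$, if $P_x,P_{x'}$ are $(\varepsilon,\delta)$-close, then the two views are $(\alpha\varepsilon+\xi,\ \alpha\delta+\beta)$-close.*

**Intuitive explanation.** A change of input can raise the likelihood of one candidate while lowering those of all its competitors. This is the source of the factor two. But every $g_x$ integrates to one, so on a balanced list the changes in the competitors nearly cancel. Later lists are balanced more accurately, which keeps the whole product in (3) stable. Their higher rates cost little because they are rarely reached.

### C. Significance

**Less noise for the same guarantee.** Consider the mechanism of Corollary 1 with a fixed privacy target for the receiver. Calibrating by Theorem 1 gives more than four times the squared error of the uncompressed mechanism. Corollary 1 gives $c^2$ times that error for any $c>1$, with an overhead only logarithmic in the dimension.

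**Beyond pure DP.** Theorem 6 controls the entire $(\varepsilon,\delta)$ curve with one protocol, so it covers the Gaussian mechanism. Liu et al. [6] also prove an approximate-DP bound without the factor two. For an additional failure $\beta$, their result requires $\alpha-1=O(\beta)$, so the length bound in Theorem 1 grows at least like $1/\beta$. Theorem 6 reduces this dependence to $\log\log(1/\beta)$.

This order is optimal for every fixed $\varepsilon$ and $c\in(1,2)$. Indeed, applying Theorem 2 with the largest $b$ for which $\beta\le8^{-n}$ gives a lower bound of $\Omega(\log\log(1/\beta))$.

## VI. Further Evaluation

### A. Comparison of Upper and Lower Bounds

Let $L_c(C,n)$ be the optimal length of an exact protocol with factor $c$, in the worst case over metrics and private mechanisms with $n$-bit inputs, finite outputs and capacity at most $C$.

**Corollary 2** (Proof in Appendix B.11). *Let $n\to\infty$ and $1\le C\le n/2$.*

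1. *At factor one, $n-O(\log n)\le L_1(C,n)\le n$.*
2. *For every fixed $c_0<2$, uniformly over $1<c\le c_0$,*
$$L_c(C,n)=C+\Theta\Big(\log n+\min\Big\{n,\frac1{c-1}\Big\}\Big).$$
3. *For fixed $c\in(1,2)$, if $C\to\infty$ and $C=n^{o(1)}$, then*
$$L_c(C,n)=C+(1+o(1))\log n.$$

For bounded capacity and fixed $c$, this gives three regimes.

| Factor | Optimal length | Source |
|---|---|---|
| $c=1$ | $(1-o(1))\,n$ | Corollary 2 |
| $1<c<2$ | $\Theta(\log n)$ | Theorems 2 and 5 |
| $c>2$ | $O(1)$ | PPR [6] |

### B. Lessons and Open Problems

Exactness is required on average over the public randomness, whereas pure privacy must hold for almost every realization of it. Our lower bounds exploit this difference. When the list is short and the inputs are many, some input is badly represented by the list, and that input constrains all its neighbors. Three questions remain.

1. What is the optimal length at exactly $c=2$? Theorem 5 applies there, but we have no lower bound that grows with $n$.
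2. What is the leading constant for central DP? Theorem 2 determines the order, while the sharp constant in Theorem 3 uses another metric.
3. Can the bounds be attained efficiently for natural mechanisms? Our weights depend on infinite lists and exact conditional probabilities, and Theorem 5 checks exponentially many conditions.

## VII. Conclusion

For central and metric privacy, two is the infimum of the factors achievable with communication bounded in terms of capacity. Every fixed factor between one and two becomes achievable at an additional cost of $\Theta(\log n)$ bits, or $\Theta(\log\log(1/\beta))$ bits when a privacy failure $\beta$ is allowed. In both cases the output distribution is preserved exactly.

## VIII. Ethics Considerations

This work is theoretical and uses no personal data. Its guarantees assume that the public randomness is independent of the input and that the sender's private randomness stays secret.

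## Appendix A. Facts for Reference

**Privacy loss** [20]. Let $\ell=\ln(dP/dP')$, with value $\infty$ on the singular part. Then
$$
\sup_S\{P(S)-e^\varepsilon P'(S)\}=\mathbb E_P(1-e^{\varepsilon-\ell})_+. \tag{4}
$$

**Concentration** [21]. Consider independent centered variables bounded in absolute value by $B$, with total variance at most $v$. By Bernstein's inequality, their sum exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2Bt/3))$. This extends to convergent infinite sums by taking limits. By Hoeffding's lemma, a variable $\sigma\in[-2,2]$ satisfies $\ln\mathbb Ee^{t\sigma}\le t\,\mathbb E\sigma+2t^2$ for all real $t$.

**Prefix codes** [9, 22]. A prefix code has at most $2^b$ words of length at most $b$. Its expected length is at least the entropy, and a Shannon code uses at most one bit more than the entropy. The Elias code for an integer $k\ge1$ has length at most $\log k+2\log(1+\log k)+1$.

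## Appendix B. Proofs

### B.1. Proof of Theorem 2

*Privacy and capacity.* Take $b$ large enough that $\gamma<\varepsilon$. Replacing row $l$ can change $X_{jj}$ only for $j=l$, and $s_j(X)$ only for $j\ne l$. Each term in the maximum defining $u_X(z)$ therefore changes by at most one, and so does $u_X(z)$.

At most $2N$ outputs have positive score. Hence the normalizing constant lies in $[m,\,m+2Ne^{2\varepsilon}]\subseteq[m,\,me^\gamma]$. The privacy parameter is at most $(\varepsilon-\gamma)+\gamma=\varepsilon$. The outputs with positive score have total probability at most $\gamma$, so the divergence from the uniform distribution is at most $2\varepsilon\gamma\log e=o(1)$.

*What exactness requires.* For $z\in\mathbb Z_m$, define a distribution $\mathcal D_z$ on datasets: choose $j$ uniformly, then choose $X$ uniformly subject to $X_{jj}=s_j(X)=z$. Such datasets have $u_X(z)=2$, so
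$$
\sum_z\mathbb E_{X\sim\mathcal D_z}P_X(z)\ge e^{2\varepsilon-3\gamma}.
$$
Fix $W=w$, let $z(\mu)$ be the output decoded from message $\mu$, and define
$$
A_w(\mu)=\mathbb E_{X\sim\mathcal D_{z(\mu)}}\pi_{X,w}(\mu).
$$
The distributions $\mathcal D_z$ do not depend on $w$. Grouping messages by their output and using exactness gives
$$
\mathbb E\sum_\mu A_W(\mu)\ge e^{2\varepsilon-3\gamma}. \tag{5}
$$

*What privacy allows.* Let $\Delta_w(\mu)$ be the maximum of $(\pi_{X,w}(\mu)-e^{c\varepsilon}\pi_{X',w}(\mu))_+$ over adjacent pairs. For each fixed pair, the sum of this positive part over $\mu$ has expectation at most $\beta$. There are at most $4^n$ pairs, so
$$
\mathbb E\sum_\mu\Delta_W(\mu)\le4^n\beta\le2^{-n}.
$$
Call a message *short* if its length is at most $b$, and *long* otherwise.

*Short messages.* For the fixed $w$, choose a set $B$ of exactly $N$ outputs containing $z(\mu)$ for every short $\mu$. Order $B$ uniformly at random as $z_1,\ldots,z_N$. Draw $X^\circ$ uniformly subject to $s_j(X^\circ)=z_j$ for all $j$. For $z=z_j$, obtain $X^z$ from $X^\circ$ by redrawing row $j$ uniformly, subject to its diagonal entry being $z$.

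We claim that $X^z\sim\mathcal D_z$. The position $j$ of $z$ is uniform. Given the ordering, the columns are independent, and column $j$ has the required distribution. In a column $i\ne j$, the only constraint on $X^\circ$ is a sum containing the entry $X^\circ_{ji}$. The other entries of that column are therefore jointly uniform, and the entry $X^\circ_{ji}$ is redrawn. This proves the claim.

Every $X^z$ differs from $X^\circ$ in at most one row. Hence
$$
\sum_{\mu\text{ short}}A_w(\mu)
\le\sum_{\mu\text{ short}}\big(e^{c\varepsilon}\,\mathbb E\pi_{X^\circ,w}(\mu)+\Delta_w(\mu)\big)
\le e^{c\varepsilon}+\sum_{\mu\text{ short}}\Delta_w(\mu).
$$

*Long messages.* Let $V$ be a uniform dataset. Choose $j$ uniformly, set its $j$th diagonal entry to $z$, and overwrite one other entry of column $j$ so that $s_j=z$. The result has distribution $\mathcal D_z$ and differs from $V$ in at most two rows. Thus, for every message,
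$$
A_w(\mu)\le e^{2c\varepsilon}\,\mathbb E\pi_{V,w}(\mu)+(1+e^{c\varepsilon})\Delta_w(\mu).
$$

Sum this over long messages, add the bound for short messages, and average over $W$. By (5),
$$
e^{2\varepsilon-3\gamma}\le e^{c\varepsilon}+e^{2c\varepsilon}\Pr\nolimits_V(|M|>b)+(1+e^{c\varepsilon})2^{-n}.
$$
The theorem follows because $\mathbb E|M|\ge b\Pr_V(|M|>b)$ and $\log n=2b+\log(2b)$. ∎

### B.2. Proof of Theorem 3

The choice of $q$ gives $e^{ch}/q\le\rho$ and $q\le2\rho e^{2h}\le e^{2h}$.

A position without a star has total weight $\Gamma=e^{2h}+q-1$. A starred position has weight $qe^h\le e^h\Gamma$, and there are at most $me^{-h}/2$ of them. So the normalizing constant lies in $[m\Gamma/2,\,3m\Gamma/2]$, and it equals $m\Gamma$ when there are no stars.

This has two consequences. First, $P_x(i,j)\le2/m$, so the divergence from the uniform distribution is at most $\log(2q)\le1+3h$. Second, replacing at most $2^b$ symbols of a star-free input by stars moves it by distance at most $h+\ln2$.

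Fix $w$ satisfying (1), and call a message short if its length is at most $b$. Let $B$ be the set of positions $i$ decoded from short messages, so $|B|\le2^b$. Let $X$ be uniform on $[q]^m$, and let $\widetilde X$ be $X$ with stars on $B$.

Call an output $(i,j)$ *correct* if $X_i=j$. If a short message $\mu$ decodes to $(i,j)$, then $X_i$ is independent of $\widetilde X$. Therefore
$$
\mathbb E\big[\pi_{X,w}(\mu)\mathbf 1\{X_i=j\}\big]
\le4e^{ch}\,\mathbb E\big[\pi_{\widetilde X,w}(\mu)\mathbf 1\{X_i=j\}\big]
\le4\rho\,\mathbb E\pi_{\widetilde X,w}(\mu).
$$
Summing over short messages and averaging over $W$ gives $\Pr(\text{short and correct})\le4\rho$.

The mechanism itself is incorrect with probability $(q-1)/\Gamma\le2\rho$. The protocol is thus incorrect with probability at most $2\rho+\tau$. Hence $\Pr(|M|\le b)\le6\rho+\tau$. ∎

### B.3. Proof of Theorem 4

Relative to the uniform distribution, $P_{z,s}$ has density $s$ at $z$ and $(m-s)/(m-1)$ elsewhere. The latter lies in $[1/s,1]$, because $(s-1)(m-1-s)\ge0$. So $d(x_0,(z,s))=\ln s$, and the divergence is at most $(s/m)\log s\le1$.

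Let $p_w$ be the distribution of the receiver's output on input $x_0$, given $W=w$. Define the nondecreasing function
$$
F(u)=\mathbb E\sum_z\min\{u,p_W(z)\}.
$$
For $s\in\{2,4,\ldots,2^b\}$, exactness and (1) give
$$
s=\sum_zP_{z,s}(z)\le\mathbb E\sum_z\min\{1,s^cp_W(z)\}=s^cF(s^{-c}).
$$
Rounding up to one of these powers of two shows that $F(s^{-c})\ge(2s)^{1-c}$ for every real $s\in[1,2^b]$.

For $p\in[0,1]$, we have $\int_0^1\min\{u,p\}\,du/u=p+p\ln(1/p)$. Therefore, on input $x_0$,
$$
1+H(Z\mid W)\ln2=\int_0^1F(u)\frac{du}u=c\int_1^\infty F(s^{-c})\frac{ds}s\ge c\,2^{1-c}\int_1^{2^b}s^{-c}\,ds.
$$
Finally, $c\,2^{1-c}\ge1$ on $[1,2]$, and $\mathbb E|M|\ge H(M\mid W)\ge H(Z\mid W)$. ∎

### B.4. Proof of Lemma 1

Draw the original input from the given distribution, and draw the padding $Y$ uniformly and independently. By exactness, $Y$ is almost surely a function of $(W,M)$. Hence
$$
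\mathbb E|M|\ge H(M\mid W)=k+H(M\mid W,Y).
$$
Fixing $Y=y$ gives an exact protocol with factor $c$ for the original mechanism. By (1), for almost every $w$ all its inputs have the same set of possible messages. Relabel these messages by a Shannon code for their distribution given $w$ and $y$. This preserves exactness and privacy. So $H(M\mid W,Y=y)+1\ge\ell$ for every $y$. ∎

### B.5. Proof of Lemma 2

We have $\int_0^\infty\min\{1,(r/t)^\alpha\}\,dt=r\alpha/(\alpha-1)$, so $\int g_x(z,t)\,dt=r_x(z)$. Thus $g_x$ is a density and $Z\sim P_x$.

Moreover, $T=r_x(Z)U$, where $U$ is independent of $Z$ and has density $(1-1/\alpha)\min\{1,u^{-\alpha}\}$. Direct integration gives
$$
\mathbb E\ln\max\{1,U\}=\frac1{\alpha(\alpha-1)}\le\frac1{\alpha-1}.
$$
Since $r\log(1/r)\le1$ on $[0,1]$, we also have $\mathbb E\log\max\{1,r_x(Z)\}\le D(P_x\|Q)+1$. Converting the first bound to bits and adding proves the lemma. ∎

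### B.6. Proof of Lemma 3

Write $\nu f=\int f\,d\nu$ and $\hat\nu f=\lambda^{-1}\sum_kf(Y_k)$. The intervals defining the list partition $(0,\infty)$, so $\mathbb E\hat\nu f=\nu f$ for every nonnegative or integrable $f$.

Let $\mathcal F'=\mathcal F\cup\{|f|:f\in\mathcal F\}$. For $f\in\mathcal F'$, the sum $\hat\nu f$ converges absolutely almost surely. Its centered terms are bounded by $2/\lambda$, and its variance is at most $\nu(f^2)/\lambda\le2/\lambda$. Bernstein's inequality and a union bound give
$$
\Pr\big(\exists f\in\mathcal F':|\hat\nu f-\nu f|>\theta/2\big)\le4|\mathcal F|e^{-\lambda\theta^2/20}=\zeta. \tag{6}
$$

Let $G$ be the event that $|\hat\nu f-\nu f|\le\theta$ for all $f\in\mathcal F'$. By (6), $\Pr(G)\ge1-\zeta$. Let $\psi_k(y)$ be the probability of $G$ when $Y_k$ is replaced by $y$. This replacement changes each $\hat\nu f$ by at most $2/\lambda\le\theta/2$. So (6) also gives $\psi_k(y)\ge1-\zeta\ge1-\theta$ for all $k$ and $y$. Define
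$$
a_k=\frac{\mathbf 1_G}{\lambda\,\psi_k(Y_k)}.
$$
Then $\mathbb E[a_k\mid Y_k]=1/\lambda$, which proves property 1. Property 2 and the bounds on $\lambda a_k$ are immediate. Finally, on $G$ and for $f\in\mathcal F$,
$$
\Big|\sum_ka_kf(Y_k)-\nu f\Big|\le\theta+\frac\theta{1-\theta}\,\hat\nu|f|\le\theta+\frac{\theta(2+\theta)}{1-\theta}\le4\theta.\qquad∎
$$

### B.7. Proof of Proposition 1

Fix $x$. Property 1 of Lemma 3 gives $\mathbb ES_i(x)=1$. The lists are independent, so (3) gives, for every $f\ge0$,
$$
\mathbb E\big[f(Y_{J,K})\mathbf 1\{J=j\}\big]=\frac14\Big(\frac34\Big)^{j-1}\int fg_x\,d\nu.
$$
Thus the sender halts almost surely, $J$ is geometric with mean four, and the selected point $(Z,T)$ has density $g_x$. Lemma 2 gives exactness.

By construction, $K=\lceil\lambda_JT\rceil\le2\lambda_J\max\{1,T\}$. Also $\mathbb E\log\lambda_J\le\log\lambda_0+20$. Lemma 2 now gives
$$
\mathbb E\log K\le D(P_x\|Q)+\log\lambda_0+\frac{\log e}{\alpha-1}+22.
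$$
Encode $J$ in unary and $K$ by the Elias code, and apply Jensen's inequality. ∎

### B.8. Proof of Theorem 5

Put $\alpha=2-1/c$ and $\xi=c-\alpha=(c-1)^2/c$. Then $1/(\alpha-1)=1+1/(c-1)$. Since $\mathcal X$ is finite, we may modify the densities on a $Q$-null set so that $r_x\le e^{d(x,x')}r_{x'}$ everywhere, for all pairs at finite distance.

*A sufficient condition.* Suppose that the weights do not depend on the input, that $S_j\le2$, and that for every realization of the lists,
$$
|S_j(x)-S_j(x')|\le2^{1-j}\xi\,d(x,x'). \tag{7}
$$
The function $s\mapsto\ln(1-s/4)$ is $\frac12$-Lipschitz on $[0,2]$. So the logarithm of the product in (3) changes by at most $\sum_{i\ge1}2^{-i}\xi\,d(x,x')=\xi\,d(x,x')$ between the two inputs. By (2), $g_x\le e^{\alpha d(x,x')}g_{x'}$. The protocol therefore has factor $\alpha+\xi=c$.

*Choice of weights.* Let
$$
\mathcal F=\{g_x:x\in\mathcal X\}\cup\Big\{\frac{g_x-g_{x'}}{\alpha\,d(x,x')}:0<d(x,x')<\infty\Big\}.
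$$
By (2), $|g_x-g_{x'}|\le\alpha\,d(x,x')\max\{g_x,g_{x'}\}$. So this family meets the hypotheses of Lemma 3. It has at most $4^n$ members, and each difference quotient has integral zero.

Apply Lemma 3 to list $j$ with $\theta_j=\zeta_j=2^{-j}\xi/4$. Outside its event $G$, we have $S_j\equiv0$. On $G$,
$$
S_j(x)\le1+4\theta_j\le2,\qquad |S_j(x)-S_j(x')|\le4\theta_j\alpha\,d(x,x')\le2^{1-j}\xi\,d(x,x').
$$
Thus (7) always holds. The rates satisfy $\lambda_j=O(n\,\xi^{-3}8^j)$, and Proposition 1 gives the stated length. ∎

### B.9. Proof of Corollary 1

Rescale the norm so that $\varepsilon=1$, which replaces $R$ by $\varepsilon R$. Take $\alpha$ and $\xi$ as in Appendix B.8. It suffices to find weights that meet the sufficient condition there.

The density $g_x$ is defined for all $x\in\mathbb R^p$. For each $y$, the function $x\mapsto\ln g_x(y)$ is concave and $2$-Lipschitz.

For list $j$, put $\theta=\zeta=(2^{-j}\xi/24)^2$. Take a $\theta$-net of the ball of radius $R+1$ with at most $(1+2(R+1)/\theta)^p$ points. Apply Lemma 3 to the functions $g_x$ indexed by this net. Outside $G$, we have $S_j\equiv0$, so assume $G$ and write $S=S_j$. On the net, $|S-1|\le4\theta$, and hence $|\ln S|\le8\theta$. Since $\ln S$ is $2$-Lipschitz,
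$$
|\ln S(x)|\le10\theta\qquad\text{whenever }\|x\|\le R+1. \tag{8}
$$
In particular, $S\le2$ there.

Let $x$ and $x'=x+tv$ be inputs, with $\|v\|=1$ and $t>0$. Put $\rho=\sqrt\theta$. If $t\ge\rho$, then (8) gives $\ln(S(x')/S(x))\le20\rho t$. If $t<\rho$, define
$$
\sigma(y)=\frac{\ln g_x(y)-\ln g_{x-\rho v}(y)}\rho\in[-2,2].
$$
Concavity gives $g_{x'}\le g_xe^{t\sigma}$. Let $\mathbb E'$ denote the average over the list with probabilities $a_{j,k}g_x(Y_{j,k})/S(x)$. By (8) and Hoeffding's lemma,
$$
-20\rho^2\le\ln\frac{S(x-\rho v)}{S(x)}=\ln\mathbb E'e^{-\rho\sigma}\le-\rho\,\mathbb E'\sigma+2\rho^2.
$$
So $\mathbb E'\sigma\le22\rho$. A second application gives
$$
\ln\frac{S(x')}{S(x)}\le\ln\mathbb E'e^{t\sigma}\le22\rho t+2t^2\le24\rho t.
$$
Exchanging $x$ and $x'$ and using $S\le2$, we obtain $|S(x)-S(x')|\le48\rho t=2^{1-j}\xi t$ in both cases. This is (7).

The rates satisfy $\lambda_j=O(p\log(2+R)\,\xi^{-5}32^j)$, so Proposition 1 gives the stated length. ∎

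### B.10. Proof of Theorem 6

On input $x$, weight list $j$ by Lemma 3 with $\mathcal F=\{g_x\}$, $\theta_j=2^{-j}\xi/4$ and $\zeta_j=\beta\theta_j$. Then $S_j(x)\le2$. The weights now depend on $x$, but the rates and the public lists do not. Since $\lambda_j=O(\log(2/\beta)\,\xi^{-3}8^j)$, Proposition 1 gives exactness and the stated length.

Fix $x,x'$. Let $E$ be the event that $G$ holds for both inputs in every list. It depends only on $W$, and $\Pr(E^c)\le2\sum_j\zeta_j\le\beta$.

On $E$, the two inputs' weights in list $j$ have ratio at most $1/(1-\theta_j)\le e^{3\theta_j}$. For every $i$, we also have
$$
\frac{1-S_i(x)/4}{1-S_i(x')/4}\le\frac{3/4+\theta_i}{3/4-\theta_i}\le e^{3\theta_i}.
$$
Let $L=\ln(\pi_{x,W}(M)/\pi_{x',W}(M))$ be the privacy loss of the view, and let $\ell(z)=\ln(r_x(z)/r_{x'}(z))$. Since $3\sum_i\theta_i\le\xi$, equations (2) and (3) show that on $E$,
$$
L\le\xi+\alpha\max\{0,\ell(Z)\}.
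$$
By exactness, $Z\sim P_x$. Using $\varepsilon\ge0$, the inequality $1-u^\alpha\le\alpha(1-u)$ on $[0,1]$, and (4), we obtain
$$
\mathbb E_x\big(1-e^{\alpha\varepsilon+\xi-L}\big)_+
\le\beta+\mathbb E_{P_x}\big(1-e^{\alpha(\varepsilon-\ell)}\big)_+
\le\beta+\alpha\delta.
$$
Apply (4) to the views, and repeat with $x$ and $x'$ exchanged. ∎

### B.11. Proof of Corollary 2

*Part 1.* For the lower bound, use Theorem 4 with $c=1$ and $b=n-\lceil2\log n\rceil-1$.

For the upper bound, discard the outputs that no input can produce. Consider the bounded polytope
$$
\Big\{v\in\mathbb R_{\ge0}^{\mathcal Z}:\ \sum_zv(z)P_x(z)=1\text{ for all }x\Big\}.
$$
It contains the all-ones vector, and each vertex has at most $|\mathcal X|\le2^n$ nonzero coordinates. Let the public randomness be a random vertex $v$ whose mean is the all-ones vector. The sender selects $z$ with probability $v(z)P_x(z)$ and names it within the support of $v$, using $n$ bits. This protocol is exact and has factor one.

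*Part 2.* The upper bound follows from part 1 and from Theorem 5 with a capacity-achieving $Q$. For the lower bound, use Theorem 2 with $\varepsilon=1$ and factor $c_0$, and separately Theorem 4. In each case, take the largest $b$ for which the input has at most $n/2$ bits. Both mechanisms have capacity at most one for large $n$. Pad each by $\lfloor C\rfloor-1$ bits, apply Lemma 1, and take the larger of the two bounds.

*Part 3.* Theorem 5 gives length at most $C+\log n+2\log(C+\log n)+O_c(1)$. For the lower bound, use Theorem 3 with $\tau=0$ and $h=\min\{(C-1)/3,\sqrt{\log n}\}$. Choose $b=\log n-O(h)$ so that the input has at most $n/2$ bits. Then $\rho=o(1)$. Padding by $\lfloor C-1-3h\rfloor$ bits and applying Lemma 1 gives $C+(1-o(1))\log n$. ∎
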